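\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{csquotes}
\usepackage{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\inv}{inv}

\title{Why Are Two Lists Better than One?\\
A Short Proof of Complementarity for Every Shortlist Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way for an algorithm to assist a human is to cut $n$ items down to a
shortlist of $k$, leaving the last choice to her. Donahue, Gollapudi and Kollias
proved that if the two have independent Mallows rankings of equal accuracy and
$k=2<n$, then together they find the best item strictly more often than either does
alone. Their proof matches each outcome in which the human corrects the algorithm
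with one in which she spoils its answer. Here, we give a shorter proof that needs
neither this matching nor a case analysis. It fixes the human's ranking, applies one
order-preserving relabeling to the shortlist, and ends with a sum of probabilities
equal to one. The argument is self-contained, and at no extra cost it proves the
theorem for \emph{every} $k\in[2,n-1]$. We also show that under unequal accuracy the
joint system always beats its less accurate member, and we give a brief proof of the
same authors' result that full anchoring is harmful.
\end{abstract}

\section{Introduction}

An everyday situation illustrates the question:
\begin{displayquote}
Nadia is a mechanic, and the engine in front of her has exactly one of $n$ possible
faults. After listening to it run, she ranks the faults from most to least
plausible. A diagnostic program reads the sensor logs and ranks them too. The two are
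right equally often, but their mistakes are unrelated. The program displays its $k$
leading candidates, and Nadia works on whichever of these she had placed highest.
She can now repair some of the program's errors, but she can also overrule it when
it is right. Why should the first effect outweigh the second?
\end{displayquote}

The main theorem of \citet[Theorem~1]{dgk} says that it does, provided the rankings
follow the Mallows model and $k=2$. The purpose of this paper is to prove that
theorem more simply.

Our explanation is a cancellation. Each place by which the human demotes the best
item costs a factor $q<1$ in probability. However, the items that she puts above it
matter only if they reach the shortlist, and a natural lower bound on the chance that
the shortlist contains the best item and avoids them carries a factor $1/q$ for each
such place. These factors cancel. The size of the shortlist plays no part in this, so
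the restriction to $k=2$ disappears.

Section~\ref{sec:related} compares our argument with earlier ones, and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:prelim} records two
elementary formulas and defines the relabeling. Section~\ref{sec:equal} contains the
main theorem. Sections~\ref{sec:unequal} and~\ref{sec:anch} give by-products on
unequal accuracy and on anchoring, and Section~\ref{sec:discussion} lists some
remaining questions. Complete proofs are in Appendix~\ref{app:proofs}; the first two
proofs there make up the entire argument for the main theorem.

\section{Related work}\label{sec:related}

A human-algorithm team that outperforms both of its members is said to achieve
\emph{complementarity}, following \citet{bansal}; \citet{dck} give theoretical
conditions under which this can and cannot happen. Closest to this paper is
\citet{dgk}, from which we take the model and the theorem. Their proof, the only
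earlier one we know, classifies pairs of rankings into \enquote{good} and
\enquote{bad} events and shows by cases that exchanging the best item with the
algorithm's favorite in both rankings is a bijection between the two classes. It then
bounds the effect of this exchange on the inversions of each ranking, concluding that
no good event is less likely than its partner. That comparison depends on $k=2$
(see Section~\ref{sec:equal}), and they study larger $k$ by simulation.

Another line of work allows the human and the algorithm to have different central
rankings. \citet{song} show that when only the top item has value, the human gains
from an algorithm that disagrees with her about the order of the other items. The
same phenomenon underlies our key inequality, which is tight when the human's
realized order of the other items agrees with the algorithm's central ranking. We do
not use their results. Mallows rankings also appear in the study of algorithmic
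monoculture \citep{kr,kst}, where the decision-makers compete with one another.

Finally, the two formulas in Lemma~\ref{lem:mallows} are classical. The first is part
of the stagewise description of the model of \citet{mallows}; see \citet{fv}. The
second is the inversion count behind the Gaussian binomial coefficients
\citep[Section~1.7]{stanley}. We prove both, and claim as new only the way they are
combined and the resulting extensions.

\section{Models and notation}\label{sec:model}

The setting is that of \citet{dgk}, except that we write $i$ for their item $x_i$.

\subsection{Human-algorithm collaboration model}

The items are $1,\ldots,n$, with item $1$ the best. The algorithm and the human hold
random rankings $\pi^a$ and $\pi^h$, where $\pi_r$ denotes the item in position $r$ of
$\pi$. The algorithm presents the \emph{shortlist}
$S=\{\pi^a_1,\ldots,\pi^a_k\}$, and the joint system picks the member of $S$ that
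comes first in $\pi^h$. We write
\[
P_a=\Pr[\pi^a_1=1],\qquad P_h=\Pr[\pi^h_1=1],\qquad
P_c=\Pr[\text{the joint system picks }1].
\]
Complementarity means $P_c>\max(P_a,P_h)$. For a set $T$ of items, $s(T)$ is the sum
of its elements.

\subsection{Noise model}

An \emph{inversion} of $\pi$ is a pair of items $i<j$ with $j$ placed before $i$. A
\emph{Mallows ranking} of accuracy $\phi>0$ takes the value $\pi$ with probability
proportional to $q^{\inv(\pi)}$, where $q=e^{-\phi}\in(0,1)$ and $\inv(\pi)$ is the
number of inversions. Subscripts $a$ and $h$ distinguish the parameters of the two
actors.

In the \emph{unanchored} setting, $\pi^a$ and $\pi^h$ are independent Mallows
rankings. In the \emph{fully anchored} setting, used only in
Section~\ref{sec:anch}, $\pi^a$ is a Mallows ranking and the conditional probability
of $\pi^h$ given $\pi^a$ is proportional to $q_h^{d(\pi^a,\pi^h)}$, where $d$ counts
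the pairs of items that the two rankings order differently.

\section{Preliminary tools: shifting the shortlist}\label{sec:prelim}

We need one formula for each actor: where the human puts the best item, and which set
the algorithm presents.

\begin{restatable}{lemma}{mallowsfacts}\label{lem:mallows}
Let $\pi$ be a Mallows ranking, and let $p=\Pr[\pi_1=1]$. Then:
\begin{enumerate}
\item[(a)] $\Pr[\pi_r=1]=p\,q^{r-1}$ for $1\le r\le n$.
\item[(b)] Over the $k$-element sets $T$, the probability that
$\{\pi_1,\ldots,\pi_k\}=T$ is proportional to $q^{s(T)}$.
\end{enumerate}
\end{restatable}

By part (b), lowering the labels in a shortlist makes it more likely by a known
factor. We lower them as follows.

\begin{defin}[Shift mapping]\label{def:shift}
Suppose the human puts item $1$ in position $r$, and let
$U=\{\pi^h_r,\ldots,\pi^h_n\}$ consist of item $1$ and the items she ranks below it.
The \emph{shift mapping} is the increasing bijection $f\colon\{r,\ldots,n\}\to U$.
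\end{defin}

\begin{example}\label{ex:shift}
Let $n=3$ and $k=2$, so that the shortlists $\{1,2\},\{1,3\},\{2,3\}$ have
probabilities in the ratio $1:q:q^2$. Two human rankings have $r=2$. For
$\pi^h=[2,1,3]$, the shift sends $\{2,3\}$ to $\{1,3\}$ and gains a factor $q^{-1}$.
For $\pi^h=[3,1,2]$, it sends $\{2,3\}$ to $\{1,2\}$ and gains $q^{-2}$. In each case
the image is a shortlist from which this human picks item $1$.
\end{example}

\section{Complementarity without anchoring}\label{sec:noanch}

\subsection{Equal accuracy in human and algorithm}\label{sec:equal}

Theorem~1 of \citet{dgk}, whose model assumes $k<n$, is the case $k=2$ of the
following result.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
In the unanchored setting with $\phi_a=\phi_h$, we have $P_c>P_a=P_h$ for every
$2\le k\le n-1$.
\end{restatable}

The idea is outlined here, and Appendix~\ref{app:proofs} supplies the details.

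\begin{proof}[Proof sketch]
Write $p=P_a=P_h$. If the human puts item $1$ in position $r$, the shift turns every
shortlist with minimum $r$ into one from which she picks item $1$, and multiplies its
probability by at least $q^{-(r-1)}$. Hence
\[
P_c\ \ge\ \sum_{r=1}^n p\,q^{r-1}\cdot q^{-(r-1)}\Pr[\min S=r]\ =\ p.
\]
The human ranking $[n,1,2,\ldots,n-1]$ makes the inequality strict.
\end{proof}

The range of $k$ is the largest possible, since $k=1$ gives $P_c=P_a$ and $k=n$ gives
$P_c=P_h$. In Example~\ref{ex:shift}, all of the slack comes from $\pi^h=[3,1,2]$, so
\[
P_c-p=\frac{q^2}{(1+q)(1+q+q^2)}\cdot\frac{1-q}{1+q+q^2},
\]
in agreement with the enumeration for $n=3$ in \citet{dgk}.

The earlier event-by-event comparison already fails at $k=3$. With
$\pi^a=[3,2,1,4]$ and $\pi^h=[1,3,2,4]$, the human corrects the algorithm, and there
are four inversions in total. Exchanging items $1$ and $3$ gives $[1,2,3,4]$ and
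$[3,1,2,4]$, where she spoils its answer. This pair has only two inversions, so it is
the more likely one.

\subsection{Unequal accuracy}\label{sec:unequal}

The shift is applied to a fixed human ranking, so the bound it gives does not depend
on the human's accuracy. As a result, the less accurate actor always gains from the
collaboration.

\begin{restatable}{corollary}{unequalcor}\label{cor:unequal}
In the unanchored setting, let $2\le k\le n-1$. If $\phi_h\le\phi_a$, then $P_c>P_h$.
If $\phi_a\le\phi_h$, then $P_c>P_a$.
\end{restatable}

\section{Impact of anchoring}\label{sec:anch}

Lemma~\ref{lem:mallows}(a) also yields the negative result of
\citet[Theorem~2]{dgk}. We exclude $k=1$, where the joint system is the algorithm
itself.

\begin{restatable}{theorem}{anchthm}\label{thm:anch}
In the fully anchored setting, $P_c<P_a$ for all $\phi_a,\phi_h>0$ and all
$2\le k\le n$.
\end{restatable}

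\begin{proof}[Proof sketch]
As \citet{dgk} observe, a fully anchored human is indifferent to how the items are
labeled. The position that she selects in the algorithm's ranking is therefore
independent of that ranking. Position $1$ is strictly the most likely to hold the
best item, and she sometimes selects another.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} also locates the benefit of collaboration. A
human who misplaced the best item according to Lemma~\ref{lem:mallows}(a), but always
kept the other items in their correct order, would exactly break even. The whole gain
comes from her errors among the other items. It would be interesting to know which
$k$ maximizes this gain, and how large a gap in accuracy the stronger actor can
tolerate for general $n$. Our argument relies on the product form in
Lemma~\ref{lem:mallows}(b), so it does not address the Random Utility Model, for which
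\citet{dgk} give numerical evidence of complementarity.

\appendix
\section{Proofs}\label{app:proofs}

\mallowsfacts*

\begin{proof}
(a) Moving item $1$ from the front to position $r$, with the other items kept in
order, is a bijection that adds exactly $r-1$ inversions.

(b) Suppose $T=\{t_1<\cdots<t_k\}$ fills the first $k$ positions. Exactly $t_i-i$
items outside $T$ are smaller than $t_i$, so there are $s(T)-\binom{k+1}{2}$
inversions between $T$ and its complement. All other inversions lie within one of
these two blocks, and summing over the orders of the blocks contributes a factor that
depends only on $q$ and the block sizes.
\end{proof}

\mainthm*

\begin{proof}
Write $q=q_a=q_h$ and $p=P_a=P_h$. Fix the human's ranking; by independence, this
does not affect the distribution of $S$. Let $r$ be the position of item $1$ in it,
and let $U=\{\pi^h_r,\ldots,\pi^h_n\}$. She picks item $1$ exactly when
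$1\in S\subseteq U$.

Let $f\colon\{r,\ldots,n\}\to U$ be the increasing bijection. Since $f(r)=1$, it
carries the $k$-sets $T$ with $\min T=r$ bijectively onto the shortlists from which
she picks item $1$. Moreover $f(t)\le t$ for every $t$, because $n-t$ elements of $U$
exceed $f(t)$. Each such $T$ therefore satisfies $s(f(T))\le s(T)-(r-1)$. Applying
Lemma~\ref{lem:mallows}(b) and summing over $T$ gives
\begin{equation}\label{eq:key}
\Pr[\text{the joint system picks }1\mid\pi^h]\ \ge\ q^{-(r-1)}\Pr[\min S=r].
\end{equation}
This is strict for $\pi^h=[n,1,2,\ldots,n-1]$. There $r=2$ and $f(t)=t-1$, so the set
$T=\{2,\ldots,k+1\}$, which exists as $k<n$, has its sum lowered by $k>1=r-1$.

Every ranking has positive probability, so averaging \eqref{eq:key} over $\pi^h$ with
Lemma~\ref{lem:mallows}(a) yields
\[
P_c\ >\ \sum_{r=1}^n p\,q^{r-1}\cdot q^{-(r-1)}\Pr[\min S=r]\ =\ p.\qedhere
\]
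\end{proof}

\unequalcor*

\begin{proof}
Inequality \eqref{eq:key} and its strict instance hold with $q=q_a$, whatever the
value of $\phi_h$. Call its right side $g(r)$. Averaging over $\pi^h$ gives
\[
P_c>\sum_{r=1}^n P_h\,q_h^{r-1}g(r),
\qquad\text{where}\qquad \sum_{r=1}^n q_a^{r-1}g(r)=1.
\]
If $\phi_h\le\phi_a$, then $q_h\ge q_a$, and $P_c>P_h$ follows.

Now let $\phi_a\le\phi_h$. When $U=\{1,r+1,\ldots,n\}$, the shift fixes every $t>r$,
so \eqref{eq:key} is an equality. Thus
$g(r)=\Pr[1\in S\subseteq\{1,r+1,\ldots,n\}]$, which is nonincreasing in $r$. The
numbers $\delta_r=P_hq_h^{r-1}-P_aq_a^{r-1}$ sum to zero by
Lemma~\ref{lem:mallows}(a). Since $q_h\le q_a$, there is an $m\in\{1,\ldots,n\}$ with
$\delta_r\ge0$ for $r\le m$ and $\delta_r\le0$ for $r>m$. Hence
\[
P_c-P_a\ >\ \sum_{r=1}^n\delta_r\,g(r)
\ =\ \sum_{r=1}^n\delta_r\bigl(g(r)-g(m)\bigr)\ \ge\ 0.\qedhere
\]
\end{proof}

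\anchthm*

\begin{proof}
Define the permutation $\tau$ by $\pi^h_i=\pi^a_{\tau_i}$. Then
$d(\pi^a,\pi^h)=\inv(\tau)$, so $\tau$ is a Mallows ranking independent of $\pi^a$.
The joint system picks $\pi^a_J$, where $J$ is the first entry of $\tau$ that is at
most $k$. By independence and Lemma~\ref{lem:mallows}(a),
\[
P_c=\sum_{j=1}^k\Pr[J=j]\,P_a\,q_a^{j-1}<P_a,
\]
because $q_a<1$ and $\Pr[J=2]\ge\Pr[\tau_1=2]>0$.
\end{proof}

\end{document}
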